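\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{lmodern}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem*{definition*}{Definition}
\newtheorem{example}{Example}[section]

\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\intF}{\mathrm{int}(\mathcal{F})}

\begin{document}

\begin{frontmatter}

\title{The Limits of Trembling-Hand Perfection in Constrained Weighted Network Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

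\begin{abstract}
Fixary, Castera and Laraki \cite{fcl} proved that a continuous constrained network game has a trembling-hand equilibrium if each agent's payoff is monotonic, in a fixed direction, in the weight of each of her coalitions. They asked whether this assumption can be weakened. We determine how far.
Consider a domain of quasiconcave payoffs over a single weight that contains the affine functions and is closed under positive affine transformations. All continuous games on this domain have a trembling-hand equilibrium if and only if one finite set contains a maximizer of every function in the domain. Otherwise, existence fails with three agents and no budgets. In particular, the direction of monotonicity need not be fixed.
We also find the exact boundary for the existence of stable networks and, among concave domains, for the equivalence of trembling-hand and perturbed equilibria.
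For $C^2$ payoffs with negative own second derivatives, robust non-existence takes only one form: on an open and dense set of games, it requires every stable network to lie on an axis-parallel edge of the feasible polytope.
Finally, deciding existence in the linear congestion co-author game is NP-complete, even with bilateral links and a unique, known stable network.
\end{abstract}

\begin{highlights}
\item A quasiconcave domain guarantees trembling-hand equilibria exactly when finitely many weights suffice to maximize all its functions.
\item Every continuous, componentwise monotonic constrained network game has a trembling-hand equilibrium.
\item The two notions of perfection can differ under weak monotonicity.
\item For generic smooth payoffs with negative own second derivatives, non-existence requires all stable networks to lie on axis-parallel edges.
\item Existence is NP-complete in the linear congestion co-author game.
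\end{highlights}

\end{frontmatter}

\section{Introduction}

Pairwise stability, due to Jackson and Wolinsky \cite{jw}, asks that no agent gain by cutting a link and that no two agents gain by creating one. Bich and Morhaim \cite{bm} showed that, when links carry continuous weights, stable networks exist under continuity and componentwise quasiconcavity. Castera, Fixary and Laraki \cite{cfl,fcl} extended this result to coalitions of any size whose members have limited budgets.

Existence is less well understood for refinements. Bich and Teteryatnikova \cite{bt} brought the perfect equilibrium of Selten \cite{selten} to weighted networks, and Fixary, Castera and Laraki \cite{fcl} adapted both of its formulations to budgets. A \emph{perturbed equilibrium} is a limit of stable networks of slightly restricted games. In a \emph{trembling-hand equilibrium}, each weight remains exactly stable when the other weights tremble. For continuous games, \cite{fcl} proves that the former exists under componentwise quasiconcavity, that the latter exists when payoffs are monotonic in a fixed direction, and that the two coincide under strict monotonicity. It also gives a concave game without a trembling-hand equilibrium, and its first open question is whether the monotonicity assumption can be relaxed.

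This question was not settled even without budgets. As reported in \cite{fcl}, existence is stated in \cite{bt} for componentwise monotonic network games, but a step of the proof appears to need strict monotonicity. The existence theorems of Simon and Stinchcombe \cite{ss} for infinite games do not help here, since their trembles are probability measures rather than nearby weights.

Our first objective is to find the exact limits of these results. We use \emph{maximal domain} theorems, in the spirit of the theorem of Gul and Stacchetti \cite{gs} on gross substitutes. A domain lists the shapes that an agent's payoff may take as a function of one weight. It contains the affine functions and is closed under positive affine transformations. Our main result is that a quasiconcave domain guarantees trembling-hand equilibria if and only if a single finite set contains a maximizer of each of its functions (Theorems \ref{thm:finite} and \ref{thm:domain}). Monotonic functions qualify because they are maximized at an endpoint. This answers the question of \cite{fcl}, and it proves the existence statement of \cite{bt} under weak monotonicity, now with coalitions and budgets. We also characterize the domains that guarantee stable networks (Theorem \ref{thm:stable}), and the concave domains on which the two notions of perfection agree (Theorem \ref{thm:equiv}).

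Our second objective concerns smooth concave payoffs, whose maximizers usually move continuously. In generic finite games, all equilibria are regular \cite{harsanyi}, and therefore perfect. Generic properties of pairwise stable networks are studied by Bich and Fixary \cite{bf}. For $C^2$ payoffs with negative own second derivatives, we find that non-existence of trembling-hand equilibria can be robust, but generically only when all stable networks lie on axis-parallel edges of the feasible polytope (Theorem \ref{thm:generic}). Thus a single interior weight can destroy perfection, whereas two or more generically cannot.

Our last objective is to ask whether existence can be characterized game by game. For the linear congestion co-author game of \cite{fcl}, we show that the problem is NP-complete (Theorem \ref{thm:np}). The closest earlier results are the NP-hardness of recognizing perfect equilibria in three-player games, due to Hansen, Miltersen and S{\o}rensen \cite{hms}, and that of deciding whether a network contribution game has a pairwise equilibrium, due to Anshelevich and Hoefer \cite{ah}. In our instances, payoffs are quadratic and the stable network is unique and known. The hardness comes from choosing which member of a link refuses to increase it.

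\section{The Model}

We follow \cite{fcl}. A \emph{constrained network game} $G$ consists of a finite set $I$ of agents, a nonempty set $E \subset 2^I \setminus \{\emptyset\}$ of coalitions, budgets $b_i \in (0,+\infty]$, capacities $c_e \in (0,1]$, and payoff functions $u_i$ on $X = \prod_{e \in E} [0,c_e]$. \emph{All payoff functions in this paper are continuous.} The game is a \emph{network game} if $E$ is the set of all pairs, all budgets are infinite, and all capacities equal $1$.

Write $s_i(x) = \sum_{e \ni i} x_e$. The feasible set, and the largest feasible weight of $e$ given the other weights, are
$$\cF = \{x \in X : \forall i \in I,\ s_i(x) \leq b_i\}, \qquad \mu_e(x) = \min \Big\{c_e,\ \min_{i \in e} \big(b_i - s_i(x) + x_e\big)\Big\}.$$
The interior of $\cF$ is nonempty, and consists of the networks at which all constraints are strict.

A \emph{section for $e$} is a function $u_i(\cdot,x_{-e})$ on $[0,c_e]$, where $i \in e$ and $x \in X$. The game is \emph{componentwise} quasiconcave (resp.\ monotonic, strictly monotonic) if all its sections are. It is \emph{fixed-sign} componentwise monotonic if, in addition, the direction of monotonicity can be chosen to depend only on $i$ and $e$.

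The following terminology lets us state the three solution concepts together.

\begin{definition}[Stable weight]
Let $e \in E$, $z \in X$ and $t \in [\underline t,\overline t] \subset [0,c_e]$. The weight $t$ is \emph{stable on $[\underline t,\overline t]$ against $z$} if:
\begin{itemize}
\item[(D)] for every $d \in [\underline t,t)$, every $i \in e$ satisfies $u_i(d,z_{-e}) \leq u_i(t,z_{-e})$;
\item[(U)] for every $d \in (t,\overline t]$, some $i \in e$ satisfies $u_i(d,z_{-e}) \leq u_i(t,z_{-e})$. $\Diamond$
\end{itemize}
\end{definition}

A \emph{perturbation} $(\varepsilon^n,\eta^n)$ satisfies $0 < \varepsilon^n_e < c_e/2$ and $0 < \eta^n_i < b_i$ for all $e$ and $i$. It defines
$$\cF^n = \Big\{x \in \prod_{e \in E} [\varepsilon^n_e,c_e-\varepsilon^n_e] : \forall i \in I,\ s_i(x) \leq b_i-\eta^n_i\Big\} \subset \intF.$$
The function $\mu^n_e$ is obtained from $\mu_e$ by replacing $c_e$ with $c_e-\varepsilon^n_e$ and $b_i$ with $b_i-\eta^n_i$.

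\begin{definition*}[Fixary--Castera--Laraki \cite{fcl}]
A network $x \in \cF$ is:
\begin{enumerate}
\item \emph{coalitionwise stable} (or simply \emph{stable}) if each $x_e$ is stable on $[0,\mu_e(x)]$ against $x$;
\item a \emph{perturbed equilibrium} if there are perturbations $(\varepsilon^n,\eta^n) \to \mathbf{0}$ and networks $x^n \in \cF^n$ converging to $x$ such that each $x^n_e$ is stable on $[\varepsilon^n_e,\mu^n_e(x^n)]$ against $x^n$;
\item a \emph{trembling-hand equilibrium} if there are networks $z^n \in \intF$ converging to $x$, called \emph{trembles}, such that each $x_e$ is stable on $[0,\mu_e(x)]$ against each $z^n$.
\end{enumerate}
The corresponding sets are denoted by $\cE(G)$, $\cP(G)$ and $\cT(G)$. $\Diamond$
\end{definition*}

Our benchmark is the following summary of Propositions 4.1 and 4.6 and Theorems 4.1--4.3 of \cite{fcl}.

\begin{theorem*}[Fixary--Castera--Laraki \cite{fcl}]
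Every constrained network game satisfies $\cP(G) \cup \cT(G) \subset \cE(G)$. If $G$ is componentwise quasiconcave, then $\cP(G) \neq \emptyset$. If it is componentwise strictly monotonic, then $\cP(G) = \cT(G)$. If it is fixed-sign componentwise monotonic, then $\cT(G) \neq \emptyset$.
\end{theorem*}

To measure how far such results extend, we treat the assumption on sections as a variable.

\begin{definition}[Domain]
A \emph{domain} is a set $\cD$ of continuous functions on $[0,1]$ that contains the affine functions, and contains $a\varphi+a'$ whenever $\varphi \in \cD$, $a > 0$ and $a' \in \R$. It is \emph{quasiconcave} (resp.\ \emph{concave}) if all its functions are. A game is \emph{on $\cD$} if $t \mapsto u_i(tc_e,x_{-e})$ belongs to $\cD$ for all $e \in E$, $i \in e$ and $x \in X$. $\Diamond$
\end{definition}

\section{Coalitionwise Stability}

One member can lower a weight, while raising it takes all members. Because of this asymmetry, only half of quasiconcavity is needed for existence.

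\begin{definition}[Peak]
A \emph{peak} of a function $\varphi : [0,c] \to \R$ is a global maximizer $p$ such that $\varphi$ is nondecreasing on $[0,p]$. $\Diamond$
\end{definition}

Every maximizer of a quasiconcave function is a peak. In general, a function may oscillate to the right of its peaks.

\begin{theorem} \label{thm:stable}
If every function in a domain $\cD$ has a peak, then every constrained network game on $\cD$ has a coalitionwise stable network. Otherwise, some three-agent network game on $\cD$ has none.
\end{theorem}

\begin{proof}
See \ref{app:existence}.
\end{proof}

\section{Perfect Equilibria}

\subsection{The Boundary of Existence}

A trembling-hand equilibrium uses the same weight against infinitely many trembles. This is always possible when the peaks can be taken from a finite set.

\begin{theorem} \label{thm:finite}
Let $G$ be a constrained network game. Suppose that, for every $e \in E$, some finite set $K_e \subset [0,c_e]$ contains a peak of every section for $e$. Then $\cT(G) \neq \emptyset$. If $G$ is also componentwise quasiconcave, then $\cP(G) \cap \cT(G) \neq \emptyset$.
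\end{theorem}

\begin{proof}
See \ref{app:existence}.
\end{proof}

Taking $K_e = \{0,c_e\}$ removes the fixed-sign assumption from Theorem 4.3 of \cite{fcl}.

\begin{corollary} \label{cor:monotone}
Every componentwise monotonic constrained network game has a network that is both a trembling-hand equilibrium and a perturbed equilibrium.
\end{corollary}

Among quasiconcave domains, Theorem \ref{thm:finite} cannot be improved.

\begin{theorem} \label{thm:domain}
For a quasiconcave domain $\cD$, the following are equivalent:
\begin{enumerate}
\item Every constrained network game on $\cD$ has a trembling-hand equilibrium.
\item Every three-agent network game on $\cD$ has a trembling-hand equilibrium.
\item Some finite subset of $[0,1]$ contains a maximizer of every $\varphi \in \cD$.
\end{enumerate}
\end{theorem}

\begin{proof}
See \ref{app:domain}.
\end{proof}

For instance, the monotonic functions may be supplemented with all single-peaked functions whose ideal weight is a multiple of $1/100$. In contrast, existence fails on any domain that contains $-(t-p)^2$ for infinitely many $p \in [0,1]$. The equivalence of the first two statements also shows that budgets and large coalitions do not move the boundary.

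Budgets do matter for the two other trembling-hand notions of \cite{fcl}. In a \emph{semi-feasible} trembling-hand equilibrium, condition (U) is imposed for $d \in (x_e,\mu_e(z^n)]$ instead of $d \in (x_e,\mu_e(x)]$. A \emph{feasible} one also requires $(x_e,z^n_{-e}) \in \cF$. The counterexample of \cite[Proposition 4.5]{fcl} extends to every feasible set that is not a product.

\begin{proposition}
If $\cF$ is a product of intervals, the three trembling-hand notions coincide. Otherwise, the game with payoffs $u_i = s_i$ has no semi-feasible, and hence no feasible, trembling-hand equilibrium.
\end{proposition}

\begin{proof}
On a product, each $\mu_e$ is constant and each $(x_e,z^n_{-e})$ is feasible, which gives the first claim. Now let $x$ be semi-feasible for $u_i = s_i$, and let $z$ be one of its trembles. All sections are strictly increasing, so $x_e \geq \mu_e(z) > z_e$ for every $e$. If the minimum defining $\mu_e(z)$ were attained by an agent who belongs to another coalition, we would get $\mu_e(x) < \mu_e(z) \leq x_e$, contrary to feasibility. Hence $\mu_e(z)$ equals $c_e$ or the budget of a member, and $x_e \geq \mu_e(\mathbf{0})$ for every $e$. Since $x$ is feasible, $\cF = \prod_e [0,\mu_e(\mathbf{0})]$.
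\end{proof}

\subsection{The Boundary of Equivalence}

The equivalence between the two formulations of perfection extends much less far than existence does.

\begin{theorem} \label{thm:equiv}
\leavevmode
\begin{enumerate}
\item If every section of a constrained network game $G$ is constant or strictly monotonic, then $\cP(G) = \cT(G)$.
\item If a domain $\cD$ contains a nonconstant function with a maximizer in $(0,1)$, then $\cT(G) \not\subset \cP(G)$ for some three-agent network game $G$ on $\cD$.
\end{enumerate}
Consequently, $\cP(G) = \cT(G)$ for all games on a concave domain if and only if each function in the domain is constant or strictly monotonic.
\end{theorem}

\begin{proof}
See \ref{app:equiv}.
\end{proof}

Part 2 applies to the domain of monotonic functions, which contains $\min\{t,1/2\}$. The reverse inclusion fails on this domain too.

\begin{example}
Consider the fixed-sign componentwise monotonic network game
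$$u_1(x) = x_{13}-x_{12}, \qquad u_2(x) = -x_{12}-x_{23}, \qquad u_3(x) = \min\Big\{x_{13},\frac{1+x_{12}}{2}\Big\}.$$
Links $12$ and $23$ must take their lowest available weights. A weight $t$ of link $13$ is stable on $[0,1]$ against $z$ exactly when $t \geq (1+z_{12})/2$, and the same holds on any subinterval that contains this threshold. In the coordinates $(x_{12},x_{13},x_{23})$, we obtain
$$\cP(G) = \{0\} \times [\tfrac12,1] \times \{0\}, \qquad \cT(G) = \{0\} \times (\tfrac12,1] \times \{0\}.$$
In particular, $\cT(G)$ need not be closed. $\Diamond$
\end{example}

This resolves the doubt raised in \cite{fcl} about weak monotonicity: it suffices for existence, but for neither inclusion between the two notions.

\subsection{Smooth Games}

Theorem \ref{thm:domain} concerns the worst case. We now ask which failures of existence survive small changes of smooth payoffs.

Fix $I$, $E$, the budgets and the capacities, and identify a game with its payoff profile. Let $\cS$ be the set of $u \in C^2(X)^I$ such that $\partial_e^2 u_i < 0$ on $X$ whenever $i \in e$, with the $C^2$ topology. A subset of $\cS$ is \emph{residual} if it contains a countable intersection of open and dense sets.

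\begin{definition}[Axial network]
A coalition $e$ is \emph{free} at $x \in \cF$ if $0 < x_e < \mu_e(x)$. The network $x$ is \emph{axial} if it lies in the relative interior of an edge of the polytope $\cF$ that is parallel to a coordinate axis. $\Diamond$
\end{definition}

An axial network has exactly one free coalition. When budgets are infinite, the converse also holds.

\begin{theorem} \label{thm:generic}
\leavevmode
\begin{enumerate}
\item For every $u$ in an open and dense subset of $\cS$, if $\cT(u) = \emptyset$, then $\cE(u)$ is finite and all its elements are axial.
\item For every $u$ in a residual subset of $\cS$, each stable network that is not axial belongs to the closure of $\cT(u)$.
\item If $|E| \geq 2$, then $\cT(u) = \emptyset$ on a nonempty open subset of $\cS$.
\end{enumerate}
\end{theorem}

\begin{proof}
See \ref{app:generic}.
\end{proof}

The intuition is as follows. A tremble away from the boundary moves the preferred weight of a free coalition, and this movement must be cancelled exactly. The coalition's own tremble cannot do so, because the definition discards it. Two or more free coalitions can cancel each other's movements, and a reallocation along a binding budget can serve the same purpose. Only axial networks offer neither possibility. The counterexample in \cite[Example 5.3]{fcl} is of this kind: its unique stable network is the point $(1/2,0)$ of the unit square.

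\section{Some Applications}

\subsection{The Linear Congestion Co-author Game}

In this game, introduced in \cite{fcl} as an extension of the co-author model of \cite{jw}, payoffs are
$$u_i(x) = \sum_{e \ni i} x_e \Big(\alpha_{i,e} - \beta_{i,e} \sum_{j \in e} s_j(x)\Big) - \gamma_i s_i(x) - \kappa_i s_i(x)^2,$$
with nonnegative parameters. All sections are concave, so perturbed equilibria exist. Proposition 5.2 of \cite{fcl} gives inequalities on the parameters that suffice for a trembling-hand equilibrium. Unless $\mathrm{P} = \mathrm{NP}$, they cannot be sharpened into an efficiently testable characterization.

\begin{theorem} \label{thm:np}
Deciding whether a linear congestion co-author game with rational data has a trembling-hand equilibrium is NP-complete. It remains NP-hard when all coalitions are pairs, all capacities equal $1$, all budgets are infinite,
$$u_i(x) = \sum_{e \ni i} \alpha_{i,e} x_e - \tfrac12 s_i(x)^2 \quad \text{with} \quad \alpha_{i,e} \in \{0,\dots,|E|+1\},$$
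and $\cE(G) = \cP(G) = \{x^*\}$ for a given $x^* \in \{0,1\}^E$.
\end{theorem}

\begin{proof}
See \ref{app:np}.
\end{proof}

\subsection{The Two-way Flow Game}

In the two-way flow game of \cite[Section 5.2]{fcl}, an agent pays a linear cost and earns a sum, over paths of distinct coalitions, of the products of their weights. The marginal value of a coalition can change sign with the rest of the network, and only perturbed equilibria are obtained in \cite{fcl}.

\begin{proposition}
Every two-way flow game satisfies $\cT(G) = \cP(G) \neq \emptyset$.
\end{proposition}

\begin{proof}
All sections are affine. Apply Corollary \ref{cor:monotone} and part 1 of Theorem \ref{thm:equiv}.
\end{proof}

\section{Further Remarks}

On quasiconcave domains, trembling-hand equilibria are guaranteed exactly when the agents need only finitely many ideal weights. Outside these domains, existence is still common for smooth payoffs, but it can be hard to decide. Perturbed equilibria, in contrast, exist on every quasiconcave domain.

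Two questions remain. First, the counterexample behind Theorem \ref{thm:domain} uses externalities, and Theorem \ref{thm:generic} allows arbitrary cross effects between weights. We do not determine the corresponding boundaries when each agent cares only about her own coalitions. Second, Theorem \ref{thm:finite} does not need quasiconcavity, but our converse does. The domains that are not quasiconcave and still guarantee trembling-hand equilibria remain to be classified.

\appendix

\section{Proofs of Theorems \ref{thm:stable} and \ref{thm:finite}} \label{app:existence}

We push each weight toward the smallest of its members' peaks. The fixed point is found by the projection argument for variational inequalities (see \cite{hs}, and \cite{rosen} for games with shared constraints). Passing to the limit of perturbed games follows \cite{selten,bt,fcl}.

\subsection{Two lemmas}

Suppose that, for each $e$, a compact set $K_e \subset [0,c_e]$ contains a peak of every section for $e$. Let $M_{i,e}(x)$ be the set of peaks of $u_i(\cdot,x_{-e})$ that lie in $K_e$. Both conditions defining a peak pass to the limit, so $M_{i,e}$ has a compact graph. Define
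$$l_e(x) = \min_{i \in e} \min M_{i,e}(x), \qquad r_e(x) = \min_{i \in e} \max M_{i,e}(x).$$
Then $l_e \leq r_e$, both take values in $K_e$, $l_e$ is lower semicontinuous, and $r_e$ is upper semicontinuous.

\begin{lemma} \label{lem:weight}
Let $z \in X$ and $t \in [\underline t,\overline t] \subset [0,c_e]$. If $t \leq r_e(z)$, and either $t \geq l_e(z)$ or $t = \overline t$, then $t$ is stable on $[\underline t,\overline t]$ against $z$.
\end{lemma}

\begin{proof}
Every member's section is nondecreasing on $[0,r_e(z)]$, which gives (D). If $t = \overline t$, then (U) is vacuous. Otherwise, take $i \in e$ with $\min M_{i,e}(z) = l_e(z)$. Then $t$ lies between $\min M_{i,e}(z)$ and $\max M_{i,e}(z)$. A function is constant between two of its peaks, so $t$ maximizes the section of $i$. This gives (U).
\end{proof}

\begin{lemma} \label{lem:fixed}
Every nonempty compact convex set $C \subset X$ contains a point $x$ such that, for every $e$:
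\begin{enumerate}
\item if $x_e < l_e(x)$, then no $d > x_e$ satisfies $(d,x_{-e}) \in C$;
\item if $x_e > r_e(x)$, then no $d < x_e$ satisfies $(d,x_{-e}) \in C$.
\end{enumerate}
\end{lemma}

\begin{proof}
The sets $U_e = \{x \in X : x_e < l_e(x)\}$ and $D_e = \{x \in X : x_e > r_e(x)\}$ are disjoint, open in $X$, and different from $X$. Hence
$$g_e(x) = \mathrm{dist}(x,X \setminus U_e) - \mathrm{dist}(x,X \setminus D_e)$$
is continuous, positive on $U_e$ and negative on $D_e$. By Brouwer's theorem, some $x \in C$ is the Euclidean projection of $x+g(x)$ onto $C$. Thus $g(x) \cdot (y-x) \leq 0$ for all $y \in C$. Take $y = (d,x_{-e})$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:stable}}

Suppose that all sections have a peak. Apply Lemma \ref{lem:fixed} with $K_e = [0,c_e]$ and $C = \cF$. A positive weight can always be lowered within $\cF$, so $x_e \leq r_e(x)$. Moreover, $x_e \geq l_e(x)$ or $x_e = \mu_e(x)$. By Lemma \ref{lem:weight}, $x$ is stable.

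Suppose now that $\varphi \in \cD$ has no peak, and let $p$ be its smallest maximizer. There are $a < v < p$ with $\varphi(a) > \varphi(v)$. The network game
$$u_1(x) = \varphi(x_{12}) + x_{13}, \qquad u_2(x) = (\tfrac12 - x_{13})x_{12}, \qquad u_3(x) = (x_{12}-v)x_{13}$$
is on $\cD$. Assume that $x$ is stable. If $x_{12} = v$, agent 1 gains by lowering $x_{12}$ to $a$. If $x_{12} < v$, then $x_{13} = 0$, and agents 1 and 2 both gain by raising $x_{12}$ to $p$. If $x_{12} > v$, then $x_{13} = 1$, and agent 2 gains by lowering $x_{12}$. Each case is a contradiction. $\square$

\subsection{Proof of Theorem \ref{thm:finite}}

Set $\varepsilon^n_e = \eta^n_i = 1/n$. For large $n$, this is a perturbation and $\cF^n \neq \emptyset$. Let $x^n$ be given by Lemma \ref{lem:fixed} with $C = \cF^n$. Since the sets $K_e$ are finite, we may pass to a subsequence along which $x^n \to x \in \cF$ and the numbers $l_e = l_e(x^n)$ and $r_e = r_e(x^n)$ do not depend on $n$.

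If $x_e > r_e$, then $x^n_e = 1/n$ for large $n$, so $x_e = 0$, which is absurd. Hence $x_e \leq r_e$. If $x_e < l_e$, then $x^n_e = \mu^n_e(x^n)$ for large $n$, so $x_e = \mu_e(x)$. By Lemma \ref{lem:weight}, $x_e$ is stable on $[0,\mu_e(x)]$ against every $x^n$. Therefore $x \in \cT(G)$.

Suppose that $G$ is also componentwise quasiconcave. If $x^n_e \leq r_e$, Lemmas \ref{lem:weight} and \ref{lem:fixed} show that $x^n_e$ is stable on $[\varepsilon^n_e,\mu^n_e(x^n)]$ against $x^n$. If $x^n_e > r_e$, then $x^n_e = \varepsilon^n_e$, so (D) is vacuous. In that case, some member's section is maximized at $r_e$, and is therefore nonincreasing on $[r_e,c_e]$, which gives (U). Hence $x \in \cP(G)$. $\square$

\section{Proof of Theorem \ref{thm:domain}} \label{app:domain}

Statement 3 implies statement 1 by Theorem \ref{thm:finite}, and statement 1 clearly implies statement 2. For the last implication we need an elementary fact about intervals; see \cite{kp} for more general results of this type.

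\begin{lemma} \label{lem:intervals}
Consider a family of nonempty compact subintervals of $[0,1]$. If no finite set meets all its members, then it has infinitely many pairwise disjoint members.
\end{lemma}

\begin{proof}
Suppose that each $p \in [0,1]$ admits $\rho > 0$ such that every member contained in $(p-2\rho,p+2\rho)$ contains $p$. Then every member that meets $(p-\rho,p+\rho)$ contains $p-\rho$, $p$ or $p+\rho$. Finitely many of the intervals $(p-\rho,p+\rho)$ cover $[0,1]$, so a finite set meets all members, a contradiction.

Hence there is a point $p$ each of whose neighborhoods contains a member that avoids $p$. Choose such members $J_1,J_2,\dots$ successively, with every point of $J_{n+1}$ at distance less than $\mathrm{dist}(p,J_n)$ from $p$.
\end{proof}

Suppose that statement 3 fails. The maximizers of a continuous quasiconcave function form a compact interval. By Lemma \ref{lem:intervals}, there are $\varphi_1,\varphi_2,\dots \in \cD$, no two of which have a common maximizer. Rescale them so that $|\varphi_k| \leq 1$. For $k \geq 1$, let
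$$h_k(t) = \max\big\{0,\ \min\{t-2^{-k-1},\ 2^{-k+1}-t\}\big\}.$$
Then $0 \leq h_k \leq 2^{-k}$, and $h_k$ is positive exactly on $(2^{-k-1},2^{-k+1})$. These intervals cover $(0,1)$, and those whose indices have the same parity are disjoint. Consider the network game
\begin{gather*}
u_1(x) = x_{13}-x_{12}, \qquad u_2(x) = x_{23}-x_{12},\\
u_3(x) = \sum_{k \text{ odd}} h_k(x_{12})\varphi_k(x_{13}) + \sum_{k \text{ even}} h_k(x_{12})\varphi_k(x_{23}).
\end{gather*}
Both series converge uniformly, so $u_3$ is continuous. For a given $x_{12}$, at most one coefficient in each series is nonzero, so the game is on $\cD$.

Assume that $x \in \cT(G)$, with trembles $z^n$. Condition (D) gives $x_{12} = 0$. Choose $k(n)$ with $h_{k(n)}(z^n_{12}) > 0$. Since $z^n_{12} \to 0$, we have $k(n) \to \infty$. Hence $k(n)$ takes two distinct values of the same parity, say odd; the even case is symmetric.

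Agent 1 gains from every increase of link $13$. So, whenever $k(n)$ is odd, conditions (D) and (U) against $z^n$ force $x_{13}$ to maximize $\varphi_{k(n)}$. Two of the functions $\varphi_k$ therefore have a common maximizer, a contradiction. $\square$

\section{Proof of Theorem \ref{thm:equiv}} \label{app:equiv}

\subsection{Constant or strictly monotonic sections}

We adapt the proof of Theorem 4.2 in \cite{fcl}. Call $e$ \emph{negative} at $z$ if some member's section at $z_{-e}$ is strictly decreasing, \emph{positive} if all of them are strictly increasing, and \emph{neutral} otherwise. The set of weights that are stable on $[\underline t,\overline t]$ against $z$ is then $\{\underline t\}$, $\{\overline t\}$ or $[\underline t,\overline t]$, respectively. Given a sequence of networks, we pass to a subsequence along which each coalition has a constant type.

Let $x \in \cP(G)$, with sequence $(x^n)$. If $e$ is negative, then $x^n_e = \varepsilon^n_e$, so $x_e = 0$. If $e$ is positive, then $x^n_e = \mu^n_e(x^n)$, so $x_e = \mu_e(x)$. Hence $x \in \cT(G)$, with trembles $x^n$.

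Conversely, let $x \in \cT(G)$, with trembles $z^n$. Set
$$\varepsilon^n_e = \begin{cases} z^n_e & \text{if } x_e = 0,\\ c_e-z^n_e & \text{if } x_e = c_e,\\ 1/n & \text{otherwise,}\end{cases} \qquad \eta^n_i = \begin{cases} b_i-s_i(z^n) & \text{if } s_i(x) = b_i,\\ 1/n & \text{otherwise.}\end{cases}$$
These numbers tend to $0$. For large $n$, they form a perturbation with $z^n \in \cF^n$. If $e$ is negative, then $x_e = 0$, so $z^n_e = \varepsilon^n_e$. If $e$ is positive, then its capacity or a member's budget binds at $x$, so $z^n_e = \mu^n_e(z^n)$. Hence $x \in \cP(G)$.

\subsection{An interior maximizer}

Let $\varphi \in \cD$ be nonconstant with a maximizer in $(0,1)$, and put $\rho = \max \varphi - \varphi$. Since $(0,1)$ is connected, there are $p \in (0,1)$ and $t_n \to p$ with $\rho(p) = 0 < \rho(t_n)$. The network game
$$u_1(x) = \varphi(x_{12})+x_{13}, \qquad u_2(x) = x_{12}-x_{23}, \qquad u_3(x) = \big(\rho(x_{12})-x_{23}\big)x_{13}$$
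is on $\cD$. For large $n$, the network $z^n = (t_n,1-1/n,\rho(t_n)/2)$ is interior. Against $z^n$, the weight $p$ is stable for link $12$, both sections for link $13$ are increasing, and agent 2 refuses any increase of link $23$. Hence $(p,1,0) \in \cT(G)$.

Now let $(x^n)$ be the sequence associated with any perturbed equilibrium. Since agent 2 gains from every increase of link $12$, the weight $x^n_{12}$ maximizes $\varphi$ on $[\varepsilon^n_{12},1-\varepsilon^n_{12}]$. For large $n$, this interval contains $p$, so $\rho(x^n_{12}) = 0$. The section of agent 3 for link $13$ then has slope $-x^n_{23} < 0$, and $x^n_{13} = \varepsilon^n_{13} \to 0$. Hence $(p,1,0) \notin \cP(G)$.

The last assertion of the theorem follows because a continuous concave function on $[0,1]$ with no interior maximizer is strictly monotonic. $\square$

\section{Proof of Theorem \ref{thm:generic}} \label{app:generic}

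Write $m_{i,e} = \partial_e u_i$ and $m_e = \min_{i \in e} m_{i,e}$. When sections are concave and differentiable, $x_e$ is stable on $[0,\mu_e(x)]$ against $z$ if and only if
\begin{equation} \label{eq:foc}
\begin{aligned}
x_e > 0 &\implies m_e(x_e,z_{-e}) \geq 0,\\
x_e < \mu_e(x) &\implies m_e(x_e,z_{-e}) \leq 0.
\end{aligned}
\end{equation}
For an open set $V \subset \R^E$, let $\cO_V$ be the interior of $\{v \in \cS : \cT(v) \cap V \neq \emptyset\}$.

\subsection{Making a stable network robustly perfect}

\begin{lemma} \label{lem:robust}
If $u \in \cS$ has a stable network $\bar x \in V$ that is not axial, then $u$ belongs to the closure of $\cO_V$.
\end{lemma}

\begin{proof}
Let $J$ be the set of free coalitions at $\bar x$. Let $L \subset \R^E$ be the subspace of directions that preserve every constraint binding at $\bar x$. It is the direction space of the smallest face containing $\bar x$, and it contains the coordinate subspace $\R^J$. We make two arbitrarily small changes to $u$, and show that the resulting profile lies in $\cO_V$.

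\emph{Step 1: breaking ties.} Adding linear functions to the payoffs shifts the functions $m_{i,e}$ by independent constants. By (\ref{eq:foc}) with $x = z = \bar x$, we can therefore arrange that:
\begin{itemize}
\item[(a)] each $e \in J$ has a member $i(e)$ with $m_{i(e),e}(\bar x) = 0$, and $m_{i,e}(\bar x) > 0$ for its other members;
\item[(b)] for each $e \notin J$, either $\bar x_e = 0$ and $m_e(\bar x) < 0$, or $\bar x_e = \mu_e(\bar x)$ and $m_e(\bar x) > 0$.
\end{itemize}
These strict inequalities persist for nearby payoffs and networks. Moreover, the points of $\bar x + \R^J$ close to $\bar x$ are feasible and have the same binding constraints as $\bar x$. So, by (\ref{eq:foc}), for $v$ close to $u$, such a point $x$ belongs to $\cT(v)$ as soon as there are $z \in \intF$ arbitrarily close to $x$ with
\begin{equation} \label{eq:cancel}
\partial_e v_{i(e)}(x_e,z_{-e}) = 0 \qquad (e \in J).
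\end{equation}
If $J = \emptyset$, take $x = \bar x$, and we are done. Assume from now on that $J \neq \emptyset$.

\emph{Step 2: adjusting cross effects.} Define linear maps $H,H^0 : \R^E \to \R^J$ by
$$(Hh)_e = \sum_{f \in E} \partial_f m_{i(e),e}(\bar x)\,h_f, \qquad (H^0h)_e = \sum_{f \neq e} \partial_f m_{i(e),e}(\bar x)\,h_f.$$
We arrange that $H$ is invertible on $\R^J$, and that $H^0$ is invertible on some subspace $\Lambda \subset L$ of dimension $|J|$.

If $|J| \geq 2$, take $\Lambda = \R^J$, and add to every payoff the function
$$\theta \sum_{\{e,f\} \subset J,\ e \neq f} (x_e-\bar x_e)(x_f-\bar x_f),$$
where the sum is over unordered pairs. On $\R^J$, this adds $\theta A$ to both $H$ and $H^0$, where $A$ has zeros on the diagonal and ones elsewhere. The eigenvalues of $A$ are $|J|-1$ and $-1$, so $A$ is invertible. Both determinants are thus nonzero polynomials in $\theta$, and any small $\theta \neq 0$ will do.

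If $J = \{e\}$, then $H$ is invertible on $\R^J$ because $u \in \cS$. Since $\bar x$ is not axial, $\dim L \geq 2$, so $L$ contains some $d \neq \mathbf{0}$ with $d_e = 0$. Take $\Lambda = \R d$, and add $\theta (x_e-\bar x_e)\, d \cdot (x-\bar x)$ to $u_{i(e)}$. This changes $H^0 d$ by $\theta \|d\|^2$, and again any small $\theta \neq 0$ will do.

In both cases, gradients at $\bar x$ and own second derivatives are unchanged, so Step 1 still applies.

\emph{Step 3: constructing the trembles.} Since $H$ is invertible on $\R^J$, the implicit function theorem gives, for $v$ close to $u$, a point $x = x(v) \in \bar x + \R^J$ such that $\partial_e v_{i(e)}(x) = 0$ for all $e \in J$, and $x(v) \to \bar x$ as $v \to u$. Fix $v$ so close to $u$ that $x \in V$, that Step 1 applies, and that the map $H^0$ computed from $v$ at $x$ is invertible on $\Lambda$.

Fix $w \in \intF$, and look for a solution of (\ref{eq:cancel}) of the form
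$$z = x + t(w-x) + h, \qquad t \geq 0,\ h \in \Lambda.$$
For small $t$ and $h$, this network is feasible, and it is interior when $t > 0$. Indeed, the constraints binding at $x$ are unaffected by $h$ and strict at $w$, while the others remain strict. The system holds at $(t,h) = (0,\mathbf{0})$, and its derivative in $h$ there is invertible. The implicit function theorem, with parameter $t \geq 0$, gives solutions $h(t) \to \mathbf{0}$ as $t \downarrow 0$. Hence $x \in \cT(v) \cap V$.
\end{proof}

\subsection{Parts 1 and 2}

For every open $V$, the set $\mathcal{G}_V = \cO_V \cup (\cS \setminus \overline{\cO_V})$ is open and dense in $\cS$. By Lemma \ref{lem:robust}, if $u \in \mathcal{G}_V$ has a stable network in $V$ that is not axial, then $\cT(u) \cap V \neq \emptyset$. Part 2 follows by intersecting the sets $\mathcal{G}_V$ over a countable base of $\R^E$.

For part 1, take $V = \R^E$. It remains to see that only finitely many stable networks are axial. In the relative interior of an edge parallel to axis $e$, the coalition $e$ is free, so stability requires $m_e = 0$. Since $m_e$ is strictly decreasing along this edge, it vanishes at most once.

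\subsection{Part 3}

Fix $e \in E$ and $a \in (0,\mu_e(\mathbf{0}))$, and give every agent the payoff
$$-\frac12 \Big(\sum_{f \in E} x_f - a\Big)^2 - 2\sum_{f \neq e} x_f.$$
This profile, and all profiles close to it, have the following properties:
\begin{itemize}
\item all second partial derivatives are negative on $X$;
\item $m_f < 0$ on $X$ for every $f \neq e$;
\item $m_e(\mathbf{0}) > 0 > m_e(\mu_e(\mathbf{0}),\mathbf{0}_{-e})$.
\end{itemize}
By (\ref{eq:foc}), a stable network $x$ satisfies $x_{-e} = \mathbf{0}$, $0 < x_e < \mu_e(x)$ and $m_e(x) = 0$. Since $|E| \geq 2$ and cross derivatives are negative, $m_e(x_e,z_{-e}) < 0$ for every $z \in \intF$. Hence $x \notin \cT(u)$, and $\cT(u) = \emptyset$. $\square$

\section{Proof of Theorem \ref{thm:np}} \label{app:np}

Sections are concave, so (\ref{eq:foc}) applies. Moreover, every $m_{i,e}$ is affine.

\subsection{Membership in NP}

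Consider unknowns $x \in \cF$ and $z \in \intF$. For each $e$, a certificate selects one of the two conditions
\begin{itemize}
\item $x_e = 0$;
\item $m_{i,e}(x) \geq 0$ and $m_{i,e}(x_e,z_{-e}) \geq 0$ for all $i \in e$.
\end{itemize}
It also selects a member $j \in e$ and one of the three conditions
\begin{itemize}
\item $x_e = c_e$;
\item $s_j(x) = b_j$;
\item $m_{j,e}(x) \leq 0$ and $m_{j,e}(x_e,z_{-e}) \leq 0$.
\end{itemize}
This is a system of weak and strict linear inequalities, whose solvability can be tested in polynomial time. If $(x,z)$ solves it, then $x \in \cT(G)$, with trembles $x+(z-x)/n$. Conversely, let $x \in \cT(G)$. Pass to a subsequence of trembles along which, for each $e$, the same member attains the minimum in $m_e(x_e,z^n_{-e})$. The inequalities in (\ref{eq:foc}) pass to the limit, so $x$ and any one of these trembles solve the system for some certificate.

\subsection{The reduction}

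We reduce from 3-SAT. Take a formula with $\nu \geq 2$ variables and clauses $1,\dots,N$, each with at most three literals. There is one agent for each of the $2\nu$ literals, agents $A_k,A_k',B_k,C_k,C_k'$ for $1 \leq k \leq N$, and an agent $A_{N+1}$. The table lists the links, their weights in $x^*$, the members that we call \emph{sensitive}, and names for the sizes of their trembles.

\begin{center}
\begin{tabular}{llcll}
\hline
Row & Link & $x^*_e$ & Sensitive & Tremble size\\
\hline
1 & $\{\ell,A_1\}$, $\ell$ a literal & $0$ & none & $y_\ell$\\
2 & $\{\ell,C_k\}$, $\ell$ in clause $k$ & $1$ & none & $a_{\ell k}$\\
3 & $\{A_k,B_k\}$, $\{A_k,A_k'\}$ & $1$ & $A_k$ & $p_k$, $p_k'$\\
4 & $\{B_k,A_{k+1}\}$, $\{B_k,C_k\}$ & $0$ & $B_k$ & $q_k$, $q_k'$\\
5 & $\{C_k,C_k'\}$ & $1$ & $C_k$ & \\
6 & $\{\ell,\neg \ell\}$ & $0$ & both & \\
\hline
\end{tabular}
\end{center}

Set $\alpha_{i,e} = s_i(x^*)$ if $i$ is sensitive for $e$. Set $\alpha_{A_1,e} = 0$ for the links in row 1, and $\alpha_{i,e} = |E|+1$ in all other cases. Since $m_{i,e} = \alpha_{i,e}-s_i$, the marginal payoffs in these other cases are positive on $X$.

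\subsection{The stable network is unique}

Let $x$ be stable. Agent $A_1$ would lower any positive weight in row 1, and both members would raise any weight below $1$ in row 2. So $x$ agrees with $x^*$ on these rows.

Now proceed by induction on $k$. The links of $A_k$ outside row 3 have weight $0$. If one of her two links in row 3 had weight below $1$, then $s_{A_k}(x) < 2 = s_{A_k}(x^*)$, and both members would raise it. So both links have weight $1$. If one of the two links of $B_k$ in row 4 had positive weight, then $s_{B_k}(x) > 1 = s_{B_k}(x^*)$, and $B_k$ would lower it. So both have weight $0$.

The same two arguments apply to rows 5 and 6, respectively, because all other links of their sensitive members are now determined. Thus $x = x^*$. Since $\emptyset \neq \cP(G) \subset \cE(G)$, we obtain $\cE(G) = \cP(G) = \{x^*\}$.

\subsection{Trembles encode satisfying assignments}

Let $z$ be interior. The difference $z_e-x^*_e$ is positive on links of weight $0$ and negative on links of weight $1$. Name its absolute values as in the table, and put $q_0 = \sum_\ell y_\ell$. If $i$ is sensitive for $e$, then
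$$m_{i,e}(x^*_e,z_{-e}) = -\sum_{f \ni i,\ f \neq e} (z_f-x^*_f).$$
Condition (\ref{eq:foc}) for $x^*$ always holds in rows 1 and 2. In rows 3, 4 and 5, it reads
\begin{equation} \label{eq:chain}
p_k,p_k' \geq q_{k-1}, \qquad q_k,q_k' \geq p_k, \qquad \sum_{\ell \text{ in clause } k} a_{\ell k} \geq q_k',
\end{equation}
for $1 \leq k \leq N$. In row 6, it says that at least one of the two literals $\ell$ of each variable satisfies
\begin{equation} \label{eq:literal}
\sum_{k :\ \ell \text{ in clause } k} a_{\ell k} \leq y_\ell.
\end{equation}
These conditions are invariant under scaling of the trembles. Therefore $\cT(G) \neq \emptyset$ if and only if they have a solution in positive numbers.

Given such a solution, choose for each variable a literal that satisfies (\ref{eq:literal}), and declare it false. By (\ref{eq:chain}), $q_k' \geq q_0$ for every $k$. If all literals of clause $k$ were false, then, since a clause has fewer than $2\nu$ literals,
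$$\sum_{\ell \text{ in clause } k} a_{\ell k} \leq \sum_{\ell \text{ in clause } k} y_\ell < q_0 \leq q_k',$$
contrary to (\ref{eq:chain}). So the formula is satisfied.

Conversely, take a satisfying assignment. Set $y_\ell = 1$ and $p_k = p_k' = q_k = q_k' = 2\nu$. Set $a_{\ell k} = 2\nu$ if $\ell$ is true and $a_{\ell k} = 1/N$ if $\ell$ is false, and give the remaining trembles size $1$. Then (\ref{eq:chain}) holds, and every false literal satisfies (\ref{eq:literal}). $\square$

\begin{thebibliography}{99}

\bibitem{ah} E. Anshelevich, M. Hoefer, Contribution games in networks, Algorithmica 63 (2012).

\bibitem{bf} P. Bich, J. Fixary, Network formation and pairwise stability: a new oddness theorem, Journal of Mathematical Economics 103 (2022).

\bibitem{bm} P. Bich, L. Morhaim, On the existence of pairwise stable weighted networks, Mathematics of Operations Research 45 (2020).

\bibitem{bt} P. Bich, M. Teteryatnikova, On perfect pairwise stable networks, Journal of Economic Theory 207 (2023).

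\bibitem{cfl} R. Castera, J. Fixary, R. Laraki, A unified framework for weighted hypergraphic networks and fractional matching, arXiv:2602.18779 (2026).

\bibitem{fcl} J. Fixary, R. Castera, R. Laraki, Stability and perfection in constrained weighted network games, arXiv:2611.06775 (2026).

\bibitem{gs} F. Gul, E. Stacchetti, Walrasian equilibrium with gross substitutes, Journal of Economic Theory 87 (1999).

\bibitem{hms} K. A. Hansen, P. B. Miltersen, T. B. S{\o}rensen, The computational complexity of trembling hand perfection and other equilibrium refinements, Symposium on Algorithmic Game Theory (2010). See also arXiv:0812.0492.

\bibitem{harsanyi} J. C. Harsanyi, Oddness of the number of equilibrium points: a new proof, International Journal of Game Theory 2 (1973).

\bibitem{hs} P. Hartman, G. Stampacchia, On some non-linear elliptic differential-functional equations, Acta Mathematica 115 (1966).

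\bibitem{jw} M. O. Jackson, A. Wolinsky, A strategic model of social and economic networks, Journal of Economic Theory 71 (1996).

\bibitem{kp} C. Keller, M. A. Perles, An $(\aleph_0,k+2)$-theorem for $k$-transversals, Symposium on Computational Geometry (2022).

\bibitem{rosen} J. B. Rosen, Existence and uniqueness of equilibrium points for concave $n$-person games, Econometrica 33 (1965).

\bibitem{selten} R. Selten, Reexamination of the perfectness concept for equilibrium points in extensive games, International Journal of Game Theory 4 (1975).

\bibitem{ss} L. K. Simon, M. B. Stinchcombe, Equilibrium refinement for infinite normal-form games, Econometrica 63 (1995).

\end{thebibliography}

\end{document}
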